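\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\claim}[1]{\par\medskip\noindent\emph{Claim #1:}\ }
\newcommand{\claimproof}[1]{\par\noindent\emph{Proof of Claim #1:}\ }
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\AC}{\operatorname{AC}}
\newcommand{\Proj}{\operatorname{Proj}}

\begin{document}

\begin{frontmatter}

\title{Short Existence Proofs for Integro-Differential Inclusions and Volterra Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the main existence theorems of P\'erez-Aros, Torres-Valdebenito and Vilches for integro-differential inclusions in a separable Hilbert space. Explicit time stepping replaces the Galerkin-like method and the fixed point theorem behind it. The compactness and the monotonicity assumptions imply the same inequality along weakly convergent sequences, so one Gronwall estimate settles both cases. For state-dependent Volterra sweeping processes with subsmooth sets, the catching-up algorithm on a suitable grid yields a solution on the whole interval at once. No hypothesis is added, and the bounds of the original theorems are recovered.
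\end{abstract}

\end{frontmatter}

\section{Introduction}

In an integro-differential inclusion, the admissible velocities depend on the past of the trajectory as well as on its present state. Approximate solutions are easy to build, and in a Hilbert space they have weak limits. As in the theory without memory \cite{AC,Deimling}, the difficulty is that one needs strong convergence of the states to pass to the limit. In this paper, we show that this convergence can be obtained by elementary means in the situations studied by P\'erez-Aros, Torres-Valdebenito and Vilches \cite{PTV}.

Throughout, $\HH$ is a real separable Hilbert space and $I=[0,T]$ with $T>0$. The first part of the paper concerns the problem
\begin{equation}\label{IDI}
\left\{
\begin{aligned}
\dot x(t)&\in F(t,x(t))+\int_0^t g(t,s,x(s))\,ds \quad \text{a.e. } t\in I,\\
x(0)&=x_0,
\end{aligned}
\right.
\end{equation}
where the values of $F$ are closed, convex and possibly unbounded (see \cite{Papa} for earlier work on inclusions with a Volterra term). In \cite{PTV}, the state is projected onto a finite-dimensional subspace, and the projected problem is solved with the Kakutani--Fan--Glicksberg theorem in the weak topology of $L^1$. Under a compactness assumption, the projection is removed through a calculus of measures of noncompactness, which covers their measurability and their behavior under integrals, projections and Lipschitz maps \cite[Theorem~4.3]{PTV}. Under a monotonicity assumption, it is removed through a separate Cauchy estimate \cite[Theorem~4.4]{PTV}.

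We take Euler polygons instead, and compare them directly with their weak limit. The key observation (Lemma~\ref{key}) is that either assumption gives
\[
\limsup_n\,\langle v_n,p_n-p\rangle\le \kappa(t)\limsup_n\|p_n-p\|^2
\quad\text{if } p_n\rightharpoonup p \text{ and } v_n\in F(t,p_n).
\]
The usual uniqueness estimate then turns weak convergence into strong convergence, which proves both theorems together (Theorem~\ref{main}). The Approximation and Compactness Principles of \cite{PTV} are not needed for this, but each follows in a few lines. The inequality above is a quantitative relative of Browder's condition $(S)_+$ \cite{Browder}. For differential equations in Banach spaces, dissipative and compact terms were treated jointly by Volkmann \cite{Volkmann} and Schmidt \cite{Schmidt}. Applying Gronwall's lemma to an upper limit of distances is a known device, used for instance in \cite{GTV}.

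The second part concerns the state-dependent Volterra sweeping process of \cite[Theorem~5.1]{PTV}. The proof there replaces the normal cone by a multiple of the subdifferential of the distance function and applies the Galerkin-like method. It then recovers the constraint, on short intervals, from the theory of positively $\alpha$-far sets. The later works known to us do not reprove this theorem. The paper \cite{GTV} treats prox-regular sets and single-valued Lipschitz perturbations by Schauder's theorem. The paper \cite{JNV} refers to \cite{PTV} for ball-compact sets, and treats noncompact prox-regular sets by a fixed point theorem for maps with contractible values. In \cite{JT}, Zorn's lemma is used for one-sided Lipschitz perturbations of maximal monotone operators.

We use Moreau's catching-up algorithm \cite{Moreau} in its semi-implicit form. For state-dependent problems without memory this scheme is well known \cite{CIY,Haddad,Nacry}, and the closest precedent is the work of Haddad, Noel and Thibault \cite{HNT} on subsmooth sets. We run it on a grid along which a scalar majorant has equal increments. This is a discrete form of the time change that goes back to Moreau and is applied to Volterra problems in \cite{Vilches}. One induction then absorbs the memory, the integrable coefficients and the state dependence. The bounds of \cite{PTV} are obtained afterwards, by differentiating the normal cone inequality along the solution, as in \cite{Thibault} and \cite[Proposition~6]{JNV}, and completing a square.

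Section~\ref{prelim} contains two standard lemmas, with proofs. Section~\ref{hyp} lists the hypotheses and derives three consequences. Section~\ref{euler} deals with \eqref{IDI}, and Section~\ref{sweep}, which is independent of it, with the sweeping process. Beyond basic Hilbert space and integration theory, we use only Mazur's lemma, the classical Gronwall lemma and one measurable selection theorem. We do not revisit the complementary results of \cite{PTV} on $\alpha$-far sets, reduction and optimal control.

\section{Mathematical preliminaries}\label{prelim}

We write $\BB$ for the closed unit ball, $\HH_w$ for $\HH$ with its weak topology, and $\rightharpoonup$ for weak convergence. The space $\AC(I;\HH)$ consists of the primitives of functions in $L^1(I;\HH)$. Subsequences are not relabeled.

\subsection{Elements of measure theory}

The von Neumann--Aumann selection theorem \cite[Theorem~III.22]{CV} will be used in the following form. Let $\Gamma\subset I\times\HH$ belong to the product of the Lebesgue and Borel $\sigma$-algebras, and suppose that its section at $t$ is nonempty for a.e.\ $t$. Then there is a measurable $f\colon I\to\HH$ with $(t,f(t))\in\Gamma$ for a.e.\ $t$.

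\begin{lemma}\label{weak}
Let $v_n\colon I\to\HH$ be measurable, with $\|v_n\|\le w$ a.e.\ for some integrable $w$. Then there is $v\in L^1(I;\HH)$ such that, along a subsequence, $\int_0^t v_n\rightharpoonup\int_0^t v$ for every $t\in I$ and, for a.e.\ $t\in I$,
\begin{equation}\label{mazur}
\langle v(t),y\rangle\le\limsup_n\,\langle v_n(t),y\rangle\quad\text{for all } y\in\HH .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $w\ge1$. The functions $v_n/\sqrt w$ are bounded in $L^2(I;\HH)$, so a subsequence has a weak limit, which we write as $v/\sqrt w$. Then $v$ is integrable, and testing against $\mathbf 1_{[0,t]}\sqrt w\,y$ gives the first assertion. By Mazur's lemma, there are convex combinations $\bar v_k$ of $\{v_n: n\ge k\}$ with $\|(\bar v_k-v)/\sqrt w\|_{L^2}\le2^{-k}$. They converge to $v$ a.e., and $\langle\bar v_k(t),y\rangle\le\sup_{n\ge k}\langle v_n(t),y\rangle$. This gives \eqref{mazur}.
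\end{proof}

\subsection{Elements of nonlinear analysis}

For $A\subset\HH$, the Hausdorff measure of noncompactness $\beta(A)$ is the infimum of the $a>0$ such that finitely many balls of radius $a$ cover $A$. The Kuratowski measure $\alpha(A)$ is defined likewise, with sets of diameter at most $a$. We need only these definitions and the evident inequalities $\beta\le\alpha\le2\beta$.

\subsection{Tools from variational analysis}

For a nonempty closed set $S\subset\HH$, let $d_S(y)$ be the distance from $y$ to $S$, and $\Proj_S(y)$ the set of nearest points. The Clarke tangent cone at $p\in S$ consists of the vectors $v$ with the following property: whenever $p_k\to p$ in $S$ and $\tau_k\downarrow0$, there are $v_k\to v$ with $p_k+\tau_kv_k\in S$. Its negative polar is the Clarke normal cone $N(S;p)$. Taking $p_k=p$, we see that
\begin{equation}\label{frechet}
\langle\xi,y-p\rangle\le o(\|y-p\|)\ \text{ as } y\to p \text{ in } S
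\quad\Longrightarrow\quad \xi\in N(S;p).
\end{equation}
In particular, $q-p\in N(S;p)$ if $p\in\Proj_S(q)$, since then $\langle q-p,y-p\rangle\le\frac12\|y-p\|^2$ for all $y\in S$.

\begin{definition}[see \cite{ADT,HNT}]\label{subsmooth}
A family of closed sets is \emph{equi-uniformly subsmooth} if to each $\lambda>0$ there corresponds $\delta>0$ such that
\[
\langle\xi_1-\xi_2,p_1-p_2\rangle\ge-\lambda\|p_1-p_2\|
\]
whenever $S$ is in the family, $p_1,p_2\in S$, $\|p_1-p_2\|<\delta$ and $\xi_i\in N(S;p_i)\cap\BB$.
\end{definition}

\begin{lemma}\label{normal}
Consider an equi-uniformly subsmooth family of sets, in each of which every point of $\HH$ has a nearest point. For each $\lambda>0$ there is $\delta>0$ such that
\begin{equation}\label{normal-ineq}
\langle\xi,y-p\rangle\le\|\xi\|\bigl(d_S(y)+\lambda\|y-p\|\bigr)
\end{equation}
whenever $S$ is in the family, $p\in S$, $\xi\in N(S;p)$, $y\in\HH$ and $\|y-p\|<\delta$.
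\end{lemma}

\begin{proof}
Let $2\delta$ correspond to $\lambda/2$ in Definition~\ref{subsmooth}. We may assume $\|\xi\|=1$. Take $y'\in\Proj_S(y)$, so that $\|y'-p\|\le2\|y-p\|<2\delta$. The definition, with the normals $\xi$ at $p$ and $0$ at $y'$, gives $\langle\xi,y'-p\rangle\le\lambda\|y-p\|$. Add to this the inequality $\langle\xi,y-y'\rangle\le d_S(y)$.
\end{proof}

\section{Technical assumptions and technical lemmas}\label{hyp}

The hypotheses are those of \cite{PTV}, with the same labels.

\begin{enumerate}[leftmargin=3.2em]
\item[$(\HH^F)$] The values of $F\colon I\times\HH\rightrightarrows\HH$ are nonempty, closed and convex, and:
\begin{enumerate}[leftmargin=3em]
\item[$(\HH^F_1)$] for each open $U\subset\HH\times\HH$, the set of $t$ such that $\gph F(t,\cdot)$ meets $U$ is Lebesgue measurable;
\item[$(\HH^F_2)$] $\gph F(t,\cdot)$ is a closed subset of $\HH\times\HH_w$ for a.e.\ $t$;
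\item[$(\HH^F_3)$] for some $c,d\in L^1(I;\mathbb R_+)$, one has $d_{F(t,x)}(0)\le c(t)\|x\|+d(t)$ for a.e.\ $t$ and all $x$.
\end{enumerate}
\item[$(\HH^F_4)$] (Compactness.) Let $\gamma=\alpha$ or $\gamma=\beta$. For each $\rho>0$ there is $k_\rho\in L^1(I;\mathbb R_+)$ with $\gamma(F(t,A))\le k_\rho(t)\gamma(A)$ for a.e.\ $t$ and all $A\subset\rho\BB$.
\item[$(\HH^F_5)$] (Monotonicity.) For each $\rho>0$ there is $\tilde k_\rho\in L^1(I;\mathbb R)$ with
\[
\langle v_1-v_2,x_1-x_2\rangle\le\tilde k_\rho(t)\|x_1-x_2\|^2
\]
for a.e.\ $t$, all $x_i\in\rho\BB$ and all $v_i\in F(t,x_i)$.
\item[$(\HH^g)$] The map $g\colon I\times I\times\HH\to\HH$ is measurable in $(t,s)$. Let $D=\{(t,s)\in I^2: s\le t\}$. There are $\sigma\in L^1(D;\mathbb R_+)$ and, for each $\rho>0$, $\mu_\rho\in L^1(I;\mathbb R_+)$ such that, for $(t,s)\in D$,
\begin{align*}
\|g(t,s,x)\|&\le\sigma(t,s)(1+\|x\|) &&\text{for } x\in\HH,\\
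\|g(t,s,x)-g(t,s,y)\|&\le\mu_\rho(t)\|x-y\| &&\text{for } x,y\in\rho\BB.
\end{align*}
\end{enumerate}

\emph{Hypotheses $(\HH^F)$ and $(\HH^g)$ are in force from now on.} Put
\[
\eta(t):=c(t)+\int_0^t\sigma(t,s)\,ds,\qquad \varepsilon(t):=d(t)+\int_0^t\sigma(t,s)\,ds,
\]
\[
r(t):=\|x_0\|e^{\int_0^t\eta}+\int_0^t\varepsilon(s)e^{\int_s^t\eta}\,ds,\qquad \psi:=\eta r+\varepsilon=\dot r .
\]
As in \cite{PTV}, we truncate $F$ to $G(t,x):=F(t,x)\cap(c(t)\|x\|+d(t))\BB$. For a bounded measurable $u\colon I\to\HH$, let
\[
Vu(t):=\int_0^tg(t,s,u(s))\,ds,\qquad \Phi[u](t):=G(t,u(t))+Vu(t).
\]
By Fubini's theorem, $Vu\in L^1(I;\HH)$. The set $\Phi[u](t)$ depends only on the restriction of $u$ to $[0,t]$ and, for a.e.\ $t$,
\begin{equation}\label{growth}
\|z\|\le\eta(t)\sup_{s\le t}\|u(s)\|+\varepsilon(t)\quad\text{for all } z\in\Phi[u](t).
\end{equation}

The first two lemmas are routine. The second is a form of the classical convergence theorem for differential inclusions \cite{AC}.

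\begin{lemma}\label{selection}
For each $p\in\HH$ there is a measurable $f_p\colon I\to\HH$ with $f_p(t)\in G(t,p)$ for a.e.\ $t$.
\end{lemma}

\begin{proof}
The distance $\varphi(t,v)$ from $(p,v)$ to $\gph F(t,\cdot)$ is continuous in $v$ and, by $(\HH^F_1)$, measurable in $t$. Hence it is jointly measurable, and so is the set
\[
\{(t,v):\varphi(t,v)=0,\ \|v\|\le c(t)\|p\|+d(t)\}.
\]
For a.e.\ $t$, its section is $G(t,p)$ by $(\HH^F_2)$, and contains the element of least norm of $F(t,p)$ by $(\HH^F_3)$. The selection theorem applies.
\end{proof}

\begin{lemma}\label{closure}
Let $u_n\colon I\to\HH$ be measurable and uniformly bounded, with $u_n(t)\to u(t)$ for every $t$. Suppose that $z_n(t)\in\Phi[u_n](t)$ a.e., and that $(z_n)$ and $z$ satisfy \eqref{mazur} a.e. Then $z(t)\in\Phi[u](t)$ a.e.
\end{lemma}

\begin{proof}
Fix $t$ outside a suitable null set. By dominated convergence, $Vu_n(t)\to Vu(t)$. The vectors $v_n:=z_n(t)-Vu_n(t)\in G(t,u_n(t))$ are bounded. Given $y\in\HH$, choose a subsequence along which $\langle v_n,y\rangle$ tends to its upper limit and $v_n$ has a weak limit $v$. Then $v\in G(t,u(t))$, by $(\HH^F_2)$ and the weak lower semicontinuity of the norm, and \eqref{mazur} gives $\langle z(t)-Vu(t),y\rangle\le\langle v,y\rangle$. So no $y$ strictly separates $z(t)-Vu(t)$ from the closed convex set $G(t,u(t))$, and this point belongs to the set.
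\end{proof}

The third lemma is all that the existence proof uses of compactness or monotonicity.

\begin{lemma}\label{key}
Assume $(\HH^F_4)$ or $(\HH^F_5)$, and let $\rho>0$. There is $\kappa\in L^1(I;\mathbb R_+)$ such that, for a.e.\ $t$,
\[
\limsup_n\,\langle v_n,p_n-p\rangle\le\kappa(t)\limsup_n\|p_n-p\|^2
\]
whenever $p_n\in\rho\BB$, $p_n\rightharpoonup p$ and $v_n\in F(t,p_n)$.
\end{lemma}

\begin{proof}
Under $(\HH^F_5)$, note that $p\in\rho\BB$ and pick $v\in F(t,p)$. Then
\[
\langle v_n,p_n-p\rangle\le\langle v,p_n-p\rangle+|\tilde k_\rho(t)|\,\|p_n-p\|^2 .
\]
The first term on the right tends to $0$, so $\kappa=|\tilde k_\rho|$ works.

Under $(\HH^F_4)$, let $A=\{p_n:n\in\mathbb N\}$ and $b=\limsup_n\|p_n-p\|$. A ball centered at $p$ with radius greater than $b$ misses only finitely many points of $A$. Hence $\beta(A)\le b$ and $\beta(F(t,A))\le2k_\rho(t)b$. Given $a>2k_\rho(t)b$, cover $F(t,A)$ by finitely many balls $w_j+a\BB$. Then
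\[
\langle v_n,p_n-p\rangle\le\max_j\,\langle w_j,p_n-p\rangle+a\|p_n-p\| .
\]
Again the first term on the right tends to $0$, so the upper limit is at most $ab$. Thus $\kappa=2k_\rho$ works.
\end{proof}

\section{Euler method for integro-differential inclusions}\label{euler}

The trajectories constructed in this section satisfy
\begin{equation}\label{bounds}
\|x(t)\|\le r(t)\ \text{ for all } t\in I,\qquad \|\dot x(t)\|\le\psi(t)\ \text{ for a.e. } t\in I .
\end{equation}
The projector $P$ below serves only to cover the Galerkin-like problems of \cite{PTV}. For problem \eqref{IDI}, it is the identity.

\begin{proposition}\label{polygons}
Let $P$ be an orthogonal projector of $\HH$. There are $x_n,x\in\AC(I;\HH)$, all starting at $Px_0$ and satisfying \eqref{bounds}, and step functions $u_n$ with $\|u_n\|\le r$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\dot x_n(t)\in\Phi[u_n](t)$ a.e., and $u_n-Px_n\to0$ uniformly;
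\item $x_n(t)\rightharpoonup x(t)$ for every $t$;
\item if $Px_n(t)\to Px(t)$ for every $t$, then $\dot x(t)\in\Phi[Px](t)$ a.e.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t_i=iT/n$ and $x_n(0)=Px_0$. With $f_p$ from Lemma~\ref{selection}, define successively
\[
p_i:=Px_n(t_i),\qquad u_n:=p_i\ \text{ and }\ \dot x_n:=f_{p_i}+Vu_n\ \text{ on } [t_i,t_{i+1}[\,,
\]
and set $u_n(T):=Px_n(T)$. Suppose that $\|x_n\|\le r$ on $[0,t_i]$. Since $r$ is nondecreasing, $\|u_n\|\le r$ on $[0,t_{i+1}[$. By \eqref{growth}, $\|\dot x_n\|\le\psi=\dot r$ a.e.\ on that interval, so $\|x_n\|\le r$ on $[0,t_{i+1}]$. By induction, $x_n$ satisfies \eqref{bounds}. Also $\|u_n-Px_n\|\le\max_i(r(t_{i+1})-r(t_i))\to0$, which proves (i).

Apply Lemma~\ref{weak} to $(\dot x_n)$ and put $x(t):=Px_0+\int_0^tv$. This gives (ii). Taking $y=\dot x(t)$ in \eqref{mazur} gives $\|\dot x\|\le\psi$ a.e., hence \eqref{bounds}. Assertion (iii) follows from (i) and Lemma~\ref{closure}.
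\end{proof}

\subsection{Existence under compactness or monotonicity assumptions}

The next statement combines Theorems~4.3 and~4.4 of \cite{PTV}.

\begin{theorem}\label{main}
Assume $(\HH^F)$, $(\HH^g)$, and either $(\HH^F_4)$ or $(\HH^F_5)$. Then \eqref{IDI} has a solution $x\in\AC(I;\HH)$ satisfying \eqref{bounds}. Under $(\HH^F_5)$, it has no other solution.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{polygons} with $P$ the identity. By (iii), it suffices to show that the bounded nondecreasing function
\[
E(t):=\sup_{s\le t}\,\limsup_n\|x_n(s)-x(s)\|=\sup_{s\le t}\,\limsup_n\|u_n(s)-x(s)\|
\]
vanishes. Fix $\rho>r(T)$ and take $\kappa$ from Lemma~\ref{key}. For a.e.\ $s$, we can write
\[
\dot x_n(s)-\dot x(s)=v_n+\bigl[Vu_n(s)-Vx(s)\bigr]+\bigl[Vx(s)-\dot x(s)\bigr],\qquad v_n\in F(s,u_n(s)).
\]
Take the inner product with $u_n(s)-x(s)$, which tends weakly to $0$, and pass to the upper limit. The first term contributes at most $\kappa(s)E(s)^2$, by Lemma~\ref{key}. The second has norm at most $\mu_\rho(s)\int_0^s\|u_n-x\|$, so by Fatou's lemma it contributes at most $T\mu_\rho(s)E(s)^2$. The third does not depend on $n$ and contributes $0$. Since $u_n(s)-x_n(s)\to0$ and $\|\dot x_n(s)\|\le\psi(s)$, we obtain
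\[
\limsup_n\,\langle\dot x_n(s)-\dot x(s),x_n(s)-x(s)\rangle\le(\kappa(s)+T\mu_\rho(s))E(s)^2 .
\]
The inner product on the left is the derivative of $\frac12\|x_n-x\|^2$, and it is dominated by $4\rho\psi$. Integrating and using Fatou's lemma again, we get
\begin{equation}\label{gronwall}
E(t)^2\le2\int_0^t(\kappa(s)+T\mu_\rho(s))E(s)^2\,ds\quad\text{for all } t\in I .
\end{equation}
By Gronwall's lemma, $E=0$.

Now assume $(\HH^F_5)$, and let $x$ and $y$ be any two solutions. Choose $\rho$ so that both take values in $\rho\BB$. Differentiating $\frac12\|x-y\|^2$ shows that $E(t):=\max_{s\le t}\|x(s)-y(s)\|$ satisfies \eqref{gronwall} with $\kappa=|\tilde k_\rho|$. Hence $x=y$.
\end{proof}

\subsection{The Approximation and Compactness Principles}

Let $(e_j)$ be an orthonormal basis of $\HH$, and let $P_j$ be the orthogonal projector onto the span of $e_1,\dots,e_j$. The following result corresponds to Theorems~4.1 and~4.2 of \cite{PTV}. It is not used elsewhere in this paper.

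\begin{theorem}\label{principles}
Assume $(\HH^F)$ and $(\HH^g)$.
\begin{enumerate}[label=(\alph*)]
\item For each $j$ there is $y_j\in\AC(I;\HH)$ satisfying \eqref{bounds}, $y_j(0)=P_jx_0$ and, for a.e.\ $t$,
\[
\dot y_j(t)\in\Phi[P_jy_j](t)\subset F(t,P_jy_j(t))+\int_0^tg(t,s,P_jy_j(s))\,ds .
\]
\item Let $(y_j)$ be as in (a), with $(P_jy_j(t))_j$ relatively compact for every $t$. Then \eqref{IDI} has a solution $x$ satisfying \eqref{bounds} such that, along a subsequence, $y_j(t)\rightharpoonup x(t)$ and $P_jy_j(t)\to x(t)$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $P=P_j$ in Proposition~\ref{polygons}. As $P_j$ has finite rank, (ii) implies the premise of (iii).

(b) Lemma~\ref{weak}, applied to $(\dot y_j)$, gives $y_j(t)\rightharpoonup x(t):=x_0+\int_0^tv$, and $x$ satisfies \eqref{bounds} as before. For $w\in\HH$, we have $\langle P_jy_j(t),w\rangle=\langle y_j(t),P_jw\rangle\to\langle x(t),w\rangle$. By relative compactness, $P_jy_j(t)\to x(t)$. Apply Lemma~\ref{closure} with $u_j=P_jy_j$.
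\end{proof}

\begin{remark}
Part (b) is what the proof of \cite[Theorem~4.2]{PTV} establishes. The strong convergence in that statement should be read as referring to $P_jy_j$. Indeed, for $F\equiv\BB$, $g=0$, $x_0=0$, $c=0$ and $d=1$, the functions $y_j(t)=te_{j+1}$ satisfy (a) with $P_jy_j=0$, while $(y_j(T))_j$ has no strongly convergent subsequence.
\end{remark}

\section{Volterra state-dependent sweeping processes}\label{sweep}

We turn to the problem
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in-N(C(t,x(t));x(t))+F(t,x(t))+\int_0^tg(t,s,x(s))\,ds\quad\text{a.e.},\\
x(0)&=x_0\in C(0,x_0).
\end{aligned}
\right.
\end{equation}
The map $C\colon I\times\HH\rightrightarrows\HH$ has nonempty closed values and satisfies the hypotheses of \cite{PTV}:
\begin{enumerate}[leftmargin=3.2em]
\item[$(\HH_1)$] For some $\zeta\in\AC(I;\mathbb R)$ and $L\in[0,1[$, and for all $s,t\in I$ and $x,y,z\in\HH$,
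\[
|d_{C(t,x)}(z)-d_{C(s,y)}(z)|\le|\zeta(t)-\zeta(s)|+L\|x-y\| .
\]
\item[$(\HH_2)$] The sets $C(t,x)$ form an equi-uniformly subsmooth family.
\item[$(\HH_3)$] $C(t,A)\cap\rho\BB$ is relatively compact whenever $t\in I$, $\rho>0$ and $A$ is bounded.
\end{enumerate}
By $(\HH_3)$, nearest points in $C(t,x)$ always exist, so Lemma~\ref{normal} applies to these sets.

The bounds of \cite{PTV} involve a number $\alpha_0\in\,]\sqrt L,1]$ and the functions $m$ and $\omega$ determined by
\begin{equation}\label{def-m}
(\alpha_0^2-L)\,m=|\dot\zeta|+(1+L)\psi+L\eta\omega,\qquad
\omega(t)=\int_0^tm(s)e^{\int_s^t\eta}\,ds .
\end{equation}
Thus $\dot\omega=\eta\omega+m$ and $\omega(0)=0$. After substituting for $m$, this is a linear equation with nonnegative integrable coefficients, so $\omega$ and $m$ are well defined and nonnegative. The next result is \cite[Theorem~5.1]{PTV}, with a sharper estimate.

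\begin{theorem}\label{main-sweeping}
Assume $(\HH^F)$, $(\HH^g)$, $(\HH_1)$, $(\HH_2)$ and $(\HH_3)$. Then \eqref{SP} has a solution $x\in\AC(I;\HH)$ with $x(t)\in C(t,x(t))$ for all $t$. It satisfies $\|x\|\le R$ on $I$ and $\|\dot x\|\le\dot R$ a.e., for every $R\in\AC(I;\mathbb R)$ such that
\begin{equation}\label{super}
R(0)=\|x_0\|,\qquad (1-L)\dot R\ge|\dot\zeta|+\eta R+\varepsilon\quad\text{a.e.}
\end{equation}
In particular, for every $\alpha_0\in\,]\sqrt L,1]$,
\begin{equation}\label{old-bounds}
\|x\|\le r+\omega\ \text{ on } I,\qquad \|\dot x\|\le\psi+\eta\omega+m\ \text{ a.e.}
\end{equation}
\end{theorem}

\begin{proof}
Let $Q$ solve the linear equation
\[
(1-L)\dot Q=1+|\dot\zeta|+2(\eta Q+\varepsilon),\qquad Q(0)=\|x_0\| .
\]
Then $\dot Q\ge1$ a.e. Given $n$, put $h:=(Q(T)-Q(0))/n$ and define $0=t_0<\dots<t_n=T$ by $Q(t_i)=\|x_0\|+ih$. The intervals $J_i:=[t_i,t_{i+1}[$ have length at most $h$. Starting from $p_{-1}=p_0=x_0$, define successively, for $0\le i<n$,
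\begin{gather*}
u_n:=p_i\quad\text{and}\quad z_n:=f_{p_i}+Vu_n\quad\text{on } J_i,\\
q_i:=p_i+\int_{J_i}z_n,\qquad S_i:=C(t_{i+1},p_i),\qquad p_{i+1}\in\Proj_{S_i}(q_i),
\end{gather*}
and set $u_n(T):=p_n$. Thus $z_n(t)\in\Phi[u_n](t)$ a.e., and $p_i\in C(t_i,p_{i-1})$ for $0\le i\le n$.

\claim{1} For $0\le i<n$, one has $\|q_i-p_i\|+\|q_i-p_{i+1}\|\le h$. In particular, $\|p_{i+1}-p_i\|\le h$.

\claimproof{1} Suppose that this holds for all indices below $i$. Then $\|p_i-p_{i-1}\|\le h$, and $\|p_j\|\le\|x_0\|+jh=Q(t_j)$ for $0\le j\le i$. By \eqref{growth}, $\|z_n\|\le\eta Q+\varepsilon$ a.e.\ on $J_i$. By $(\HH_1)$, $d_{S_i}(p_i)\le\int_{J_i}|\dot\zeta|+Lh$. Therefore
\begin{align*}
\|q_i-p_i\|+\|q_i-p_{i+1}\|&\le2\|q_i-p_i\|+d_{S_i}(p_i)\\
&\le\int_{J_i}\bigl(2(\eta Q+\varepsilon)+|\dot\zeta|\bigr)+Lh\le(1-L)h+Lh=h,
\end{align*}
which proves the claim.

\medskip
For $t\in J_i$, let
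\[
\xi_n(t):=h^{-1}\dot Q(t)\,(q_i-p_{i+1})\in N(S_i;p_{i+1}).
\]
By Claim~1 and its proof, $\|u_n\|\le Q(T)$, while $\|z_n\|\le\dot Q$ and $\|\xi_n\|\le\dot Q$ a.e. Apply Lemma~\ref{weak} in $\HH\times\HH$ to $(z_n,\xi_n)$. Call the limit $(z,\xi)$, and put
\[
x(t):=x_0+\int_0^t(z-\xi).
\]

\claim{2} For every $t$, one has $u_n(t)\to x(t)$ and $x(t)\in C(t,x(t))$. Moreover, $z(t)\in\Phi[x](t)$ a.e.

\claimproof{2} Since $\int_{J_i}(z_n-\xi_n)=p_{i+1}-p_i$, the point $u_n(t)$ is within $2h$ of $x_0+\int_0^t(z_n-\xi_n)$. Hence $u_n(t)\rightharpoonup x(t)$. If $t_i$ is the last node in $[0,t]$, then $(\HH_1)$ and Claim~1 give
\begin{equation}\label{near}
d_{C(t,u_n(t))}(u_n(t))\le\int_{t_i}^t|\dot\zeta|+Lh\le h .
\end{equation}
So $u_n(t)$ is within $h$ of the set $C(t,Q(T)\BB)\cap2Q(T)\BB$, which is relatively compact by $(\HH_3)$. As $h\to0$, the sequence $(u_n(t))_n$ is relatively compact, and its weak convergence is strong. By $(\HH_1)$, we may pass to the limit in \eqref{near}, which gives $x(t)\in C(t,x(t))$. The last assertion follows from Lemma~\ref{closure}.

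\claim{3} For a.e.\ $t$, one has $\xi(t)\in N(C(t,x(t));x(t))$.

\claimproof{3} Fix $t<T$ at which $\dot Q(t)$ exists and \eqref{mazur} holds for $(\xi_n)$ and $\xi$. Let $i=i(n)$ be the index with $t\in J_i$. Then $t_{i+1}\to t$, and both $p_i$ and $p_{i+1}$ tend to $x(t)$. Given $\lambda>0$, take $\delta$ from Lemma~\ref{normal}, and let $y\in C(t,x(t))$ with $\|y-x(t)\|<\delta$. By $(\HH_1)$, $d_{S_i}(y)\to0$. Hence \eqref{mazur} and \eqref{normal-ineq} yield
\[
\langle\xi(t),y-x(t)\rangle\le\limsup_n\,\langle\xi_n(t),y-p_{i+1}\rangle\le\lambda\dot Q(t)\|y-x(t)\| .
\]
The claim follows from \eqref{frechet}.

\medskip
Since $\dot x=z-\xi$ a.e., Claims~2 and~3 show that $x$ solves \eqref{SP}. Only the bounds remain.

\claim{4} One has $(1-L)\|\dot x\|\le|\dot\zeta|+\|z\|$ a.e.

\claimproof{4} Fix $t\in\,]0,T[$ at which $x$ and $\zeta$ are differentiable, $\dot x=z-\xi$, and Claim~3 holds. Put $a:=|\dot\zeta(t)|+L\|\dot x(t)\|$. Since $x(t-\tau)\in C(t-\tau,x(t-\tau))$, hypothesis $(\HH_1)$ gives $d_{C(t,x(t))}(x(t-\tau))\le a\tau+o(\tau)$ as $\tau\downarrow0$. Apply \eqref{normal-ineq} with $p=x(t)$ and $y=x(t-\tau)$, divide by $\tau$, and let $\tau\downarrow0$ and then $\lambda\downarrow0$. We find $\langle\xi,\dot x\rangle\ge-a\|\xi\|$ at the point $t$, so
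\[
\|z\|^2=\|\dot x+\xi\|^2\ge\|\dot x\|^2-2a\|\xi\|+\|\xi\|^2\ge\|\dot x\|^2-a^2 .
\]
Thus $\|\dot x(t)\|\le\|z(t)\|+a$, which is the claim.

\medskip
Let $\ell(t):=\|x_0\|+\int_0^t\|\dot x\|$, so that $\sup_{s\le t}\|x(s)\|\le\ell(t)$. By Claim~2 and \eqref{growth}, $\|z\|\le\eta\ell+\varepsilon$ a.e. If $R$ satisfies \eqref{super}, Claim~4 therefore gives
\[
(1-L)(\dot\ell-\dot R)\le\eta\,(\ell-R)\ \text{ a.e.},\qquad \ell(0)=R(0).
\]
By Gronwall's lemma, $\ell\le R$, and the same inequality then gives $\dot\ell\le\dot R$ a.e. Hence $\|x\|\le R$ on $I$ and $\|\dot x\|\le\dot R$ a.e.

Finally, take $R=r+\omega$ and write $b:=\eta R+\varepsilon=\psi+\eta\omega$. Then $\dot R=b+m$, and \eqref{def-m} gives
\[
(1-L)m\ge(\alpha_0^2-L)m\ge|\dot\zeta|+Lb .
\]
So $(1-L)\dot R\ge|\dot\zeta|+b$. Thus $R$ satisfies \eqref{super}, and \eqref{old-bounds} follows.
\end{proof}

\end{document}
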